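# A Short Proof of the Label Complexity Bounds for Active Multi-distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning, one classifier must have small error under each of $k$ distributions. Zhang and Zhou (2025) showed that an active learner needs only $\widetilde O(\theta_{\max}(d+k)\ln\frac1\varepsilon)$ labels in the near-realizable setting and $\widetilde O\big(\theta_{\max}(d+k)(\ln\frac1\varepsilon+\frac{\nu^2}{\varepsilon^2})+\frac{k\nu}{\varepsilon^2}\big)$ labels in the agnostic setting. Here $d$ is the VC dimension, $\theta_{\max}$ is the largest disagreement coefficient, $\nu$ is the optimal worst-case error, and $\varepsilon$ is the target excess error. Their agnostic proof extends a long analysis of the trajectory of Hedge by Zhang et al. (2024).

We prove both bounds without analyzing that trajectory. We add one rule to Hedge: whenever the sample budget of a distribution doubles, its weight is halved. A single potential function then bounds the error and the total budget together. The argument also gives the passive bound $\widetilde O((d+k)(\nu+\varepsilon)/\varepsilon^2)$ with two logarithmic factors. Its only outside ingredients are Sauer's lemma and the classical relative VC inequality.

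## 1 Introduction

Multi-distribution learning (MDL) (Blum et al., 2017; Haghtalab et al., 2022) asks for a classifier whose worst error over distributions $D_1,\dots,D_k$ is within $\varepsilon$ of the best achievable in a class $\mathcal H$. In the active version (Rittler and Chaudhuri, 2023), unlabeled examples are free and only labels are counted. The main result of Zhang and Zhou (2025) is that the label complexity depends on $d+k$ rather than on $dk$.

The hard part of their proof is a passive learner. It runs Hedge over the $k$ distributions and answers each weight vector $w^t$ by empirical risk minimization (ERM) on the corresponding mixture. Samples are reused across rounds, so the cost is proportional to $\sum_i\max_t w_i^t$, which could a priori be as large as $k$.

Zhang et al. (2024) bound this sum by a polylogarithm, through a combinatorial study of the time intervals on which weights grow. Zhang and Zhou rework that study for a larger step size, and prove a new concentration inequality for weighted samples. Table 1 lists these ingredients and what replaces them here.

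| Task | Zhang and Zhou (2025) | This paper |
|---|---|---|
| Bound $\sum_i\max_t w_i^t$ | $O(\ln^8\frac{k}{\varepsilon\delta})$, by extending the interval analysis of Zhang et al. | $O(\ln\frac{2k}{\delta})$, from one potential function |
| Bound the error of Hedge | A separate argument with Freedman's inequality | The same potential function |
| Reuse samples | A new weighted VC inequality and a net over weights | The classical VC inequality on one iid pool |
| Handle the agreement region | Surrogate distributions | One label per distribution per round |
| Shrink the version space | The learner of Blum et al. | The subroutine used for the agnostic stage |

*Table 1: The ingredients of the two proofs.*

This comparison starts from the following question:

> *Can the algorithm be changed so that its regret analysis already bounds its sample budget?*

### 1.1 Our Contributions

1. We give a subroutine, Halving-Hedge, for which the answer is yes (Section 4). It keeps a cap $u_i$ on each normalized weight. When the cap is exceeded, it doubles $u_i$ and halves the unnormalized weight $W_i$. This operation never increases
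$$\Psi=\Big(\sum_i W_i\Big)\exp\Big(\frac12\sum_i u_i\Big).$$
The usual regret calculation, applied to $\Psi$, therefore also bounds $\sum_i u_i$.
2. We deduce the bounds of Zhang and Zhou for $\varepsilon\ge100\nu$ (Section 5) and for $\varepsilon<100\nu$ (Section 6). Their passive bound is a special case of the subroutine (Section 6.1).

Zhang and Zhou state their theorems for specific algorithms. We obtain the same guarantees, under the same assumptions and with the same kind of output, from modified algorithms. We do not revisit their lower bounds or their star-number results.

## 2 Related Work

**Multi-Distribution Learning.** Blum et al. (2017) settled the realizable case up to logarithmic factors. Playing Hedge against best responses goes back to Freund and Schapire (1999). Game dynamics were applied to agnostic MDL by Haghtalab et al. (2022) and Awasthi et al. (2023). Peng (2024) obtained sample complexity $\widetilde O((d+k)/\varepsilon^2)\cdot(k/\varepsilon)^{o(1)}$ by recursive width reduction, and Zhang et al. (2024) obtained $\widetilde O((d+k)/\varepsilon^2)$.

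The last paper is the closest to ours. We take from it the idea of reusing samples through convergence that is uniform over mixtures, and the observation that $\sum_i\max_t w_i^t$ governs the cost. Geometrically growing caps appear there and in the LazyHedge algorithm of Haghtalab et al. (2025), which cites the same trajectory bound. In both works the caps only decide when to sample.

Our change is to let the caps act on the weights, which we have not seen done in MDL. Paying for purchases out of an exponential potential is familiar from online covering (Alon et al., 2009).

**Active Learning.** Querying in the disagreement region of a shrinking version space is due to Cohn et al. (1994). It was extended to noisy labels by Balcan et al. (2006) and analyzed through the disagreement coefficient by Hanneke (2007). Rittler and Chaudhuri (2023) brought it to several distributions and noted that labels in the agreement region matter there. Our outer structure, which first localizes in the worst-case disagreement metric and then solves the localized problem, is that of Zhang and Zhou (2025). Our pool is an instance of ordinary rejection sampling.

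## 3 Problem Definition and Notations

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension $d$, and let $D_1,\dots,D_k$ be distributions on $\mathcal X\times\{-1,1\}$. We make the usual measurability assumptions. The learner may draw $x$ from the marginal of any $D_i$ for free, and pays one query to obtain a label $y\sim D_i(\cdot\mid x)$.

Write $L_i(h)=\Pr_{D_i}[h(x)\ne y]$ and $L(h)=\max_iL_i(h)$. Let $h^*$ minimize $L$ over $\mathcal H$, and let $\nu=L(h^*)$. For a region $Q\subseteq\mathcal X$ and a probability vector $w$ on $[k]$, put
$$L_i^Q(h)=\Pr_{D_i}[x\in Q,\ h(x)\neq y],\qquad L^Q(h,w)=\sum_i w_iL_i^Q(h),\qquad \mu(Q)=\max_i\Pr_{D_i}[x\in Q].$$
On each $D_i$, the error of a uniform mixture of hypotheses is the average of their errors.

Let $\rho_i(h,g)=\Pr_{D_i}[h(x)\ne g(x)]$ and $\rho=\max_i\rho_i$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ differ. The largest disagreement coefficient is
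$$\theta_{\max}(r_0)=\max_i\,\sup_{r\ge r_0}\frac1r\Pr_{D_i}\big[x\in\mathrm{DIS}(\{h\in\mathcal H:\rho_i(h,h^*)\le r\})\big].$$
It is nonincreasing in $r_0$, and by definition
$$r\ge r_0\ \text{ and }\ \sup_{h\in V}\rho(h,h^*)\le r\quad\Longrightarrow\quad\mu(\mathrm{DIS}(V))\le r\,\theta_{\max}(r_0).\tag{1}$$

Throughout, $\varepsilon,\delta\in(0,1)$ and
$$\lambda=\ln\frac{2(d+k)}{\varepsilon\delta}.$$
The notation $O(\cdot)$ hides absolute constants only, and $\widetilde O(\cdot)$ also hides powers of $\lambda$.

## 4 Hedge with Halving

The subroutine works with a version space $V$ and two regions. It trains on labels from $R$ and is judged by its error on $Q$.

**Algorithm 1: Halving-Hedge$(V,R,Q,\sigma,\varepsilon,\delta)$**

1. Set $\gamma=\varepsilon/6$, $\eta=\gamma/(\sigma+\gamma)$, $\Lambda=\ln(4k^3/\delta^2)$ and $T=\lceil\Lambda/(\eta\gamma)\rceil$. Let $m$ be the least positive integer with
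$$\frac{4k}{m}\ln\frac{8(2m+1)^{d+k}}{\delta}\le\frac{\eta\gamma}{25}.$$
2. Draw a *pool* of $m$ independent triples $(i,s,x)$. Here $i$ is uniform on $[k]$, $s$ is independent and uniform on $[0,1]$, and $x$ is an unlabeled example from $D_i$.
3. Set $W_i=1$ and $u_i=1/k$ for all $i$. Below, $Z$ always denotes the current value of $\sum_jW_j$.
4. For $t=1,\dots,T$:
   - **(a)** While some $i$ has $W_i/Z>u_i$, halve $W_i$ and double $u_i$.
   - **(b)** Set $w^t=W/Z$. Select the pool points with $s\le w_i^t$ and $x\in R$, and query those not yet labeled. Let $h^t\in V$ make the fewest mistakes on the selected points, with ties broken by a fixed rule.
   - **(c)** For each $i$, draw a fresh $x$ from $D_i$, and query its label $y$ if $x\in Q$. Set $b_i^t=1$ if $x\in Q$ and $h^t(x)\ne y$, and $b_i^t=0$ otherwise. Multiply $W_i$ by $1+\eta b_i^t$.
5. Return the uniform mixture $\hat h$ of $h^1,\dots,h^T$.

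A cap doubles only when it is below $1$. Hence step (a) terminates, and $u_i\le2$ at all times.

**Theorem 1.** *Let $V\subseteq\mathcal H$, $\mathrm{DIS}(V)\subseteq R\subseteq Q$ and $\sigma\in[0,1]$. Suppose some $h\in V$ has $\max_iL_i^Q(h)\le\sigma$. With probability at least $1-5\delta$, Algorithm 1 returns $\hat h$ with $\max_iL_i^Q(\hat h)\le\sigma+\varepsilon$, and the number of labels it queries is*
$$O\Big(\frac{\sigma+\varepsilon}{\varepsilon^2}\Big(\lambda^2(d+k)\,\mu(R)+\lambda k\,\mu(Q)\Big)+\lambda k\Big).$$

The proof is in Appendix A. Its idea is that halving is cheap for each distribution and useful for the total. Each $W_i$ loses a factor of at most $2k$ over the whole run, which adds only $\ln(2k)/\eta$ to the regret. On the other hand, a halving that raises $\|u\|_1$ by $c$ lowers $\ln Z$ by at least $c/2$. The usual upper and lower bounds on $\ln Z$ differ by only $O(\Lambda)$, so $\|u\|_1=O(\Lambda)$.

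## 5 Large $\varepsilon$ Regime

Let
$$\sigma=\max\{\nu,\varepsilon/100\},\qquad J=\lceil\log_2(2/\varepsilon)\rceil,\qquad\delta'=\delta/(5J+6).$$
The next algorithm repeatedly halves the diameter of the version space.

**Algorithm 2: Localization**

1. Compute empirical disagreement rates $\hat\rho_i$ from unlabeled samples. Take enough samples that, with probability at least $1-\delta'$, we have $|\hat\rho_i-\rho_i|\le\sigma$ on $\mathcal H\times\mathcal H$ for every $i$.
2. Set $V=\mathcal H$. While $r:=\max_i\max_{h,g\in V}\hat\rho_i(h,g)$ exceeds $50\sigma$:
   - **(a)** Run Halving-Hedge$(V,\mathrm{DIS}(V),\mathrm{DIS}(V),\sigma,r/6,\delta')$, obtaining $h^1,\dots,h^T$.
   - **(b)** Keep only those $h\in V$ with $\frac1T\sum_t\hat\rho_i(h,h^t)\le r/4$ for all $i$. Abort if none remains.
3. Return $V$.

When $\varepsilon\ge100\nu$ we have $\sigma=\varepsilon/100$, so the algorithm does not need to know $\nu$.

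**Theorem 2.** *Suppose $\varepsilon\ge100\nu$. With probability at least $1-\delta$, Algorithm 2 returns a nonempty set in which every $h$ satisfies $L(h)\le\nu+\varepsilon$, and it queries*
$$O\Big(\lambda^2\,\theta_{\max}(\varepsilon)\,(d+k)\ln\frac2\varepsilon\Big)$$
*labels.*

This is the near-realizable bound of Zhang and Zhou, with a single hypothesis of $\mathcal H$ as output. Their Section 4 prints the bound with $O(\cdot)$, but their abstract and their proof both carry the logarithmic factors of $\widetilde O(\cdot)$. The proof of Theorem 2 is in Appendix B.

## 6 Active MDL in Small $\varepsilon$ Regime

Now let $\varepsilon<100\nu$, so that $\sigma=\nu$. As in Zhang and Zhou's algorithm, $\nu$ is an input and the output is a uniform mixture of members of $\mathcal H$.

**Algorithm 3.** Obtain $V$ from Algorithm 2. Return Halving-Hedge$(V,\mathrm{DIS}(V),\mathcal X,\nu,\varepsilon,\delta')$.

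**Theorem 3.** *Suppose $\varepsilon<100\nu$. With probability at least $1-\delta$, Algorithm 3 returns $\hat h$ with $L(\hat h)\le\nu+\varepsilon$, and it queries*
$$O\Big(\lambda^2\,\theta_{\max}(100\nu)\,(d+k)\Big(\ln\frac2\varepsilon+\frac{\nu^2}{\varepsilon^2}\Big)+\lambda\,\frac{k\nu}{\varepsilon^2}\Big)$$
*labels.*

The proof is in Appendix B. ERM over $V$ needs labels only in $\mathrm{DIS}(V)$, which gives the term containing $\theta_{\max}$. The weight updates must see the full error, at a cost of $k$ labels per round, which gives the term $k\nu/\varepsilon^2$.

Since $\theta_{\max}$ is nonincreasing, Theorems 2 and 3 together give, for every $\varepsilon$, the bound as stated in Section 5 of Zhang and Zhou:
$$O\Big(\Big(\frac{k\nu}{\varepsilon^2}+\frac{\theta_{\max}(100\nu)(d+k)(\nu+\varepsilon)^2}{\varepsilon^2}\Big)\operatorname{polylog}\Big(k,d,\frac1\varepsilon,\frac1\delta\Big)\Big).$$

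### 6.1 Sample Complexity of Passive MDL

**Corollary 4.** *Given $\nu$, a passive learner can output, with probability at least $1-\delta$, a mixture $\hat h$ with $L(\hat h)\le\nu+\varepsilon$ from $O\big(\lambda^2(d+k)(\nu+\varepsilon)/\varepsilon^2\big)$ examples.*

*Proof.* Apply Theorem 1 to Halving-Hedge$(\mathcal H,\mathcal X,\mathcal X,\nu,\varepsilon,\delta/5)$. Whether a pool point is selected now depends only on $(i,s)$, so its example can be drawn when it is first selected. The number of examples drawn then equals the number of labels queried. ∎

Using the upper bound $\sigma=1$ in place of $\nu$, and the comparison with $v$ in Lemma 6, also recovers the $\widetilde O((d+k)/\varepsilon^2)$ bound of Zhang et al. (2024) for the zero-one loss, with no knowledge of $\nu$.

## 7 Conclusion

The additive dependence on $d$ and $k$ in active MDL follows from a regret calculation once each increase in sampling is charged to the weight that caused it. Our argument says nothing about the trajectory of unmodified Hedge. It also leaves open how many of the remaining logarithmic factors are necessary.

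## Appendix A Deferred Materials for Section 4

Assume the hypotheses of Theorem 1. The parameters satisfy $\eta\le1$ and $\eta\sigma\le\gamma$. Define
$$v=\sup_w\,\inf_{h\in V}L^Q(h,w),$$
where $w$ ranges over probability vectors. By assumption, $v\le\sigma$.

Each pool point is queried at most once, so we may regard its label as drawn in advance. The pool is then an iid sample of quadruples $(i,s,x,y)$. Write $P$ for their law and $\hat P$ for the empirical measure. Once the pool is fixed, step (b) defines a map $w\mapsto h_w$ with $h^t=h_{w^t}$.

### A.1 One Pool for All Mixtures

**Lemma 5.** *With probability at least $1-\delta$ over the pool, $L^Q(h_w,w)\le v+\gamma$ for every probability vector $w$.*

*Proof.* Consider the events
$$A(h,w)=\{(i,s,x,y):s\le w_i,\ x\in R,\ h(x)\ne y\}.$$
We have $kP(A(h,w))=L^R(h,w)$, and $h_w$ minimizes $\hat P(A(h,w))$ over $h\in V$.

On any $n$ points, the condition $s\le w_i$ produces at most $(n+1)^k$ patterns, since it consists of one threshold for each value of $i$. The condition $h(x)\ne y$ produces at most $(n+1)^d$ patterns, by Lemma 8. So the events $A(h,w)$ have growth function at most $(n+1)^{d+k}$.

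Put $a=\eta\gamma/25$. By Lemma 9 and the choice of $m$, with probability at least $1-\delta$,
$$\big|k\hat P(A(h,w))-L^R(h,w)\big|\le\sqrt{a\,L^R(h,w)}+a\qquad\text{for all }h\in V\text{ and all }w.$$

Fix $w$. Let $p=\sqrt{L^R(h_w,w)}$ and $q=\inf_{h\in V}\sqrt{L^R(h,w)}$, so that $q\le\sqrt\sigma$. Since $h_w$ is an empirical minimizer,
$$p^2-\sqrt a\,p-a\le q^2+\sqrt a\,q+a,\qquad\text{that is,}\qquad(p+q)(p-q-\sqrt a)\le2a.$$
This forces $p\le q+2\sqrt a$. Therefore
$$p^2-q^2\le4\sqrt{a\sigma}+4a\le\tfrac45\gamma+\tfrac4{25}\gamma\le\gamma.$$

All members of $V$ agree outside $R$, so $L^Q(h,w)-L^R(h,w)$ does not depend on $h\in V$. Hence $L^Q(h_w,w)\le\inf_{h\in V}L^Q(h,w)+\gamma\le v+\gamma$. ∎

### A.2 The Potential Argument

**Lemma 6.** *Fix a pool that satisfies the conclusion of Lemma 5. With probability at least $1-2\delta$ over the draws in step (c), the output and the final caps satisfy*
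$$\max_iL_i^Q(\hat h)\le v+\varepsilon\qquad\text{and}\qquad\|u\|_1\le6\Lambda+1.$$

*Proof.* Write $\bar L=\max_iL_i^Q(\hat h)$. Given everything before step (c) of round $t$, the bit $b_i^t$ has mean $L_i^Q(h^t)$.

**Step 1: an upper bound.** Let $\Psi=Z\exp(\|u\|_1/2)$, which starts at $k\sqrt e$.

Consider one halving in step (a), with $W_i,Z,u_i$ denoting the values just before it. It multiplies $Z$ by
$$1-\frac{W_i}{2Z}\le1-\frac{u_i}2\le e^{-u_i/2},$$
and it adds $u_i$ to $\|u\|_1$. So it does not increase $\Psi$.

Step (c) multiplies $\Psi$ by $1+\eta\langle w^t,b^t\rangle$. The conditional mean of this factor is $1+\eta L^Q(h^t,w^t)\le e^{\eta(v+\gamma)}$. By Markov's inequality, with probability at least $1-\delta$ the final values satisfy
$$Z\exp(\|u\|_1/2)\le\frac{k\sqrt e}{\delta}\,e^{\eta T(v+\gamma)}.\tag{2}$$

**Step 2: a lower bound.** Let $M_i=\sum_tb_i^t$. Step (a) preserves the product $W_iu_i$, so at the end $kW_iu_i=(1+\eta)^{M_i}$. Since $u_i\le2$, we get $Z\ge W_i\ge(1+\eta)^{M_i}/(2k)$.

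Put $\kappa=\eta/(1+\eta)$. A bit $b$ with mean $\ell$ satisfies $\mathbb E(1+\eta)^{-b}=1-\kappa\ell\le e^{-\kappa\ell}$. Conditioning round by round, the variable
$$Y_i=\prod_{t=1}^T(1+\eta)^{-b_i^t}e^{\kappa L_i^Q(h^t)}=(1+\eta)^{-M_i}e^{\kappa TL_i^Q(\hat h)}$$
has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $Y_i$ is at most $k/\delta$. In that case
$$Z\ge\frac{\delta}{2k^2}\,e^{\kappa T\bar L}.\tag{3}$$

**Step 3: comparing the bounds.** Since $2\sqrt e<4$, inequalities (2) and (3) give
$$\tfrac12\|u\|_1+\kappa T\bar L\le\eta T(v+\gamma)+\Lambda.$$
Subtract $\kappa Tv$ from both sides. Using $(\eta-\kappa)v\le\eta^2\sigma\le\eta\gamma$ and $\Lambda\le\eta\gamma T$, we obtain
$$\tfrac12\|u\|_1+\kappa T(\bar L-v)\le3\eta\gamma T.\tag{4}$$

Both terms on the left are nonnegative. Indeed, for every $w$,
$$\bar L\ge\frac1T\sum_tL^Q(h^t,w)\ge\inf_{h\in V}L^Q(h,w),$$
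so $\bar L\ge v$. Each term is therefore at most the right side of (4). This gives $\bar L-v\le3(1+\eta)\gamma\le\varepsilon$ and $\|u\|_1\le6\eta\gamma T\le6\Lambda+6\eta\gamma\le6\Lambda+1$. ∎

### A.3 Proof of Theorem 1

**Correctness.** This follows from Lemmas 5 and 6 and $v\le\sigma$.

**Label complexity.** Put $K=1/(\eta\gamma)=(\sigma+\gamma)/\gamma^2$, which is $\Theta((\sigma+\varepsilon)/\varepsilon^2)$ and at least $1$. We have $\Lambda\le3\lambda$, so $T=O(\lambda K)$.

The integer $m'=\lceil Ck(d+k)\lambda K\rceil$ has $\ln(2m'+1)=O(\lambda+\ln C)$. It therefore satisfies the inequality defining $m$ when $C$ is a large absolute constant. Hence $m=O(k(d+k)\lambda K)$ and $\ln(2m+1)=O(\lambda)$.

Caps only grow, and $w^t$ is below the caps in round $t$. So every pool point that is ever queried lies in
$$B(u)=\{(i,s,x,y):s\le u_i,\ x\in R\},$$
where $u$ is the final cap vector. As $u$ ranges over $[0,\infty)^k$, these events have growth function at most $(n+1)^k$, and $P(B(u))\le\|u\|_1\,\mu(R)/k$. By Lemma 9, with probability at least $1-\delta$, simultaneously for all $u$,
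$$m\hat P(B(u))\le2\,\frac mk\,\|u\|_1\,\mu(R)+8\ln\frac{8(2m+1)^k}{\delta}.$$
By Lemma 6 the final caps have $\|u\|_1=O(\lambda)$. Step (b) therefore uses $O(\lambda^2(d+k)K\mu(R)+\lambda k)$ labels in total.

Step (c) makes $kT$ independent draws, each of which lands in $Q$ with probability at most $\mu(Q)$. By Lemma 10, with probability at least $1-\delta$ it uses at most $2kT\mu(Q)+\ln(1/\delta)$ labels.

Adding the two counts gives the stated bound. The failure probabilities sum to $5\delta$. ∎

## Appendix B Deferred Materials for Sections 5 and 6

### B.1 Localization

**Lemma 7.** *With probability at least $1-(5J+1)\delta'$, Algorithm 2 returns a set $V$ that contains $h^*$ and satisfies $\rho(h,h^*)\le51\sigma$ for all $h\in V$, and it queries $O(\lambda^2\theta_{\max}(100\sigma)(d+k)\ln\frac2\varepsilon)$ labels.*

*Proof.* Step 1 is possible by Lemma 9, because the events $\{h(x)\ne g(x)\}$ have growth function at most $(n+1)^{2d}$. Assume that it succeeds.

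**Number of iterations.** Each $\hat\rho_i$ satisfies the triangle inequality. If $h$ and $g$ both survive step (b), then
$$\hat\rho_i(h,g)\le\frac1T\sum_t\big(\hat\rho_i(h,h^t)+\hat\rho_i(h^t,g)\big)\le r/2.$$
So $r$ at least halves in each iteration. It starts at most $1$, and the loop runs only while $r>50\sigma\ge\varepsilon/2$. Thus there are at most $J$ iterations.

**The optimal hypothesis survives.** Suppose $h^*\in V$ at the start of an iteration, and let $Q=\mathrm{DIS}(V)$. Since $L_i^Q(h^*)\le\nu\le\sigma$ and the call uses fresh samples, Theorem 1 applies conditionally on the past. It fails with probability at most $5\delta'$. Assume that it succeeds.

Wherever $h^*$ and $h^t$ differ, the point lies in $Q$ and one of them errs. Hence $\rho_i(h^*,h^t)\le L_i^Q(h^*)+L_i^Q(h^t)$. Averaging over $t$ and using $\sigma<r/50$,
$$\frac1T\sum_t\hat\rho_i(h^*,h^t)\le\sigma+\Big(\sigma+\frac r6\Big)+\sigma<\frac r4.$$
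So $h^*$ survives. By induction it belongs to the returned set, and the stopping rule gives $\rho(h,h^*)\le50\sigma+\sigma$ on that set.

**Label complexity.** In each call, $\sigma<r/50$ and the target error is $r/6>\varepsilon/12$. The logarithmic factor of Theorem 1 is thus $O(\lambda)$, and the call costs
$$O\big(\lambda^2(d+k)\,\mu(Q)/r+\lambda k\big)$$
labels. Some pair in $V$ has $\rho$-distance at least $r-\sigma\ge r/2$, so $\mu(Q)\ge r/2$ and the first term absorbs the second.

Every $h\in V$ has $\rho(h,h^*)\le r+\sigma\le2r$, and $2r>100\sigma$. By (1), $\mu(Q)\le2r\,\theta_{\max}(100\sigma)$. Summing over at most $J$ calls finishes the proof. ∎

### B.2 Proof of Theorem 2

Here $100\sigma=\varepsilon$. On the event of Lemma 7, the set $V$ contains $h^*$, and every $h\in V$ has $L(h)\le L(h^*)+\rho(h,h^*)\le\nu+\varepsilon$. The label bound is that of Lemma 7. ∎

### B.3 Proof of Theorem 3

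Here $\sigma=\nu$. On the event of Lemma 7 we have $h^*\in V$, and (1) gives $\mu(\mathrm{DIS}(V))\le100\nu\,\theta_{\max}(100\nu)$.

Apply Theorem 1 with $R=\mathrm{DIS}(V)$ and $Q=\mathcal X$. It gives $L(\hat h)\le\nu+\varepsilon$. Since $\nu+\varepsilon\le101\nu$, the final call uses
$$O\Big(\lambda^2\,\theta_{\max}(100\nu)(d+k)\frac{\nu^2}{\varepsilon^2}+\lambda\frac{k\nu}{\varepsilon^2}+\lambda k\Big)$$
labels. The last term is absorbed because $\nu/\varepsilon^2>1/100$. Adding the cost in Lemma 7 gives the stated bound. The total failure probability is at most $(5J+6)\delta'=\delta$. ∎

## Appendix C Additional Theorems and Lemmas

The growth function $\Pi(n)$ of a family of events is the largest number of subsets that the family cuts out of $n$ points.

**Lemma 8** (Sauer, 1972). *A class of VC dimension $d$ labels any $n$ points in at most $\sum_{j\le d}\binom nj\le(n+1)^d$ ways.*

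**Lemma 9** (Relative VC inequality, due to Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1, or Dasgupta et al., 2007, Lemma 1). *Let $\hat P$ be the empirical measure of $m$ iid draws from $P$. Let $\mathcal A$ be a family of events with growth function at most $\Pi$, and put $\beta=\frac4m\ln\frac{8\Pi(2m)}{\delta}$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*
$$|\hat P(A)-P(A)|\le\sqrt{\beta P(A)}+\beta,$$
*and in particular $\hat P(A)\le2P(A)+2\beta$.*

**Lemma 10** (Chernoff bound). *If $X$ is a sum of independent Bernoulli variables, then $\Pr[X>2\mathbb EX+\ln(1/\delta)]\le\delta$.*

*Proof.* We have $\mathbb Ee^X\le e^{(e-1)\mathbb EX}\le e^{2\mathbb EX}$. Apply Markov's inequality. ∎
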